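# Sharp Sampling Rates for Recursively Feasible Safe Online Learning with Many Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning-based safety filter must refresh its knowledge of the safe input direction before that knowledge expires, using only inputs that are themselves safe. This article determines how fast it has to sample. We consider unknown control-affine plants of arbitrary order, with $m$ inputs in a ball and a control barrier function (CBF) of uniform relative degree one. The coefficients of the CBF constraint vary at a bounded rate. The safe direction is known initially and turns at rate at most $\omega$. Each sampling period yields one measurement of the constraint, with normalized error $o(m^{-1/2})$. Let $\kappa\le\kappa_0<1$ be the ratio of adverse drift to control authority.

As $m\to\infty$, the critical sampling rate for safety at all times is $(1+o(1))\,m\omega/\arccos\kappa$, even for randomized controllers. A recursively feasible second-order cone program attains it. For $K\ge m$ samples and risk $\delta\le 1/2$, if $\log m+\kappa^2m\ll\log(K/\delta)\ll m$, the critical rate drops to

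$$(1+o(1))\,\frac{2\omega}{\pi}\sqrt{6m\log(K/\delta)}.$$

A plant can therefore be kept safe with a vanishing fraction of one measurement per input in the time the safe direction takes to turn. This square-root law follows from the exact exponent of the minimax probability of leaving the safe set. The lower bounds are worst case over the order of the plant and the comparison function of the CBF.

## I. Introduction

### A. Motivation & Key Idea

Castañeda, Choi, Jung, Zhang, Tomlin and Sreenath [1] showed that a CBF filter for an uncertain plant remains feasible as long as the data certify one safe input direction. Their algorithm renews the certificate by testing that direction, as a driver would test the brakes. The analysis treats each test as instantaneous and lets its amplitude be arbitrarily large. The guarantee lasts as long as the closed-loop solution exists, and the sampled-data case is left open.

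Once a test takes time, a more basic question appears. With several inputs the safe direction rotates as the state moves, while each test reveals only one of its components. How many tests per unit time does *any* controller need, and can that number be reached without an unsafe test?

Let $N$ be the number of samples in the time the direction needs to turn one radian. For safety at all times, a component hidden from $m-1$ consecutive tests must not become dangerous. This forces $N$ to be proportional to $m$.

With a small tolerated risk and strong actuators, a weak correlation between the applied input and the safe direction is enough. A random probe raises the squared correlation by about $1/m$. The plant can lower the correlation by $1/N$ per sample. These effects balance at correlation $N/(2m)$, and it takes about $N^2/m$ uninformative probes to erase that much. This suggests a risk of order $\exp(-cN^2/m)$. We prove that, in the limit of strong actuators, the best possible $c$ is exactly $\pi^2/24$.

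### B. Related Work

CBF filters for known dynamics are developed in [2]. The closest results for unknown dynamics give sufficient conditions. Lederer et al. [3] exclude Zeno behavior and treat sampled data, for scalar or decoupled inputs whose gains have known signs. Their safe direction cannot rotate in the sense considered here. Capone et al. [4] explore whenever the filter becomes infeasible and bound a sufficient sampling frequency by the information gain of a kernel. They need no initial safe direction, but do not enforce the CBF constraint while exploring. Mesbah and Verginis [6] show that a robust CBF condition persists as a learned differential inclusion shrinks.

On the negative side, Ray et al. [5] prove that safety is impossible without any history of the trajectory, and Saligrama [7] bounds from below the regret of safe adaptation. To our knowledge, matching necessary and sufficient sampling rates were not known for an unknown, rotating safe direction. Our question is in the spirit of the limits on feedback under uncertainty [8], [9] and of data-rate theorems [10].

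Several ingredients are borrowed. Ornik et al. [11] learn local dynamics from small perturbations of the input. Wirtinger inequalities are an established tool for sampled-data systems [12]. Measuring along the current estimate and along a random orthogonal direction appears in eigenvector estimation [13]. Hiding a direction from past queries is the resisting-oracle idea of [14]. The exponential potential and the staged descent in our proofs are standard large-deviation techniques [15].

### C. Contributions

All results hold under Assumptions 1 and 2 below.

1. We give a sampled-data filter with bounded inputs that is feasible and safe for all time, under an explicit condition valid for every $m$ (Theorem 1). It needs no kernel, and the condition does not involve the state dimension.
2. We prove that below $N=(m-1)/\arccos\kappa$ no controller, randomized or not, can guarantee a positive probability of safety for all time (Theorem 3).
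3. For $\sqrt m\ll N\ll m$ and small measurement errors, we find the exact exponent of the minimax risk, including its dependence on control authority (Theorems 2 and 4).
4. We combine these bounds into the critical sampling rate as $m\to\infty$ (Theorem 5). Its constant is exact on the infinite horizon, and on finite horizons when $\kappa\to0$ and $\log m\ll\log(K/\delta)\ll m$. Its order is exact whenever $\log(K/\delta)\gg\log m$. The finite-horizon statements assume $K\ge m$ and $\delta\le1/2$.

### D. Notations

Norms are Euclidean, $x_+=\max\{x,0\}$, and $\angle(\cdot,\cdot)$ is the angle between two vectors. The symbol $\chi^2_d$ denotes a chi-squared variable with $d$ degrees of freedom. The main quantities are:

- $m$: number of inputs
- $\omega$: bound on the turning rate of the safe direction
- $\kappa$: adverse drift relative to control authority
- $N=1/(\omega\Delta t)$: normalized sampling rate
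- $Q=N^2/m$
- $K$, $\delta$: horizon in samples, and tolerated risk
- $\mathcal R_K$: minimax risk
- $N^*$: critical value of $N$

## II. Problem Statement

### A. Plants with a Rotating Safe Direction

Consider

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad \|u\|\le1, \tag{1}$$

with $m\ge2$ and unknown locally Lipschitz $f,g$. The safe set is $\{B\ge0\}$ for a continuously differentiable $B$, and $B(x_0)\ge0$. Let $\gamma$ be locally Lipschitz and strictly increasing, with $\gamma(0)=0$. Along a solution, write $a=L_fB+\gamma(B)$ and $b=(L_gB)^\top$. The CBF constraint is

$$h(t,u):=a(t)+b(t)^\top u\ \ge\ 0. \tag{2}$$

Since $h=\dot B+\gamma(B)$, constraint (2) gives $\dot B>0$ wherever $B<0$. The state is therefore safe for as long as (2) holds.

**Assumption 1.** Constants $\omega>0$, $\Lambda\ge1$ and $\kappa\in(0,1)$ are known. For every measurable input with $\|u\|\le1$, the solution from $x_0$ exists for all time, $a$ and $b$ are locally Lipschitz in $t$, and

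$$1\le\|b\|\le\Lambda,\qquad a\ge-\kappa,\qquad \|\dot b\|\le\omega\|b\|,\qquad |\dot a|\le\Lambda\omega. \tag{3}$$

The initial direction $e_0=b(0)/\|b(0)\|$ is known.

This is a quantitative and stronger form of the relative-degree and initialization assumptions of [1]. It implies that $b/\|b\|$ moves at speed at most $\omega$, and that $|\partial_th(t,u)|\le2\Lambda\omega$ for each fixed admissible $u$.

**Remark 1.** If $\|u\|\le\bar U$, $\|L_gB\|\ge\rho$ and $a\ge-A$ in physical units, rescaling gives $\kappa=A/(\bar U\rho)$. For our positive results, (3) is needed only until the solution leaves an open neighborhood of the safe set. One may freeze $a$ and $b$ from that time on, since the proofs use nothing else about the plant.

### B. Safety under Sampling

**Assumption 2.** The input is held at a value $u_j$ during the $j$th step, of length $\Delta t$. At the end of the step the controller receives $z_j$, which differs by at most $\sigma$ from the value of $h(\cdot,u_j)$ at the start of the step. The errors may depend on the past in any way.

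This is the scalar measurement of [1], with the known nominal terms added back. A finite difference of $B$, plus $\gamma(B)$, supplies it with $\sigma\le\Lambda\omega\Delta t+\frac12\Delta t\sup|\frac{d}{dt}\gamma(B)|$.

A *controller* is any measurable, causal and possibly randomized rule for choosing the $u_j$. It may use $n$, $B$, $\gamma$, $e_0$, the constants above, all past measurements and the entire past state trajectory. Define

$$\mathcal R_K=\inf_{\text{controllers}}\ \sup_{\text{plants}}\ \mathbb P\{B(x(t))<0\text{ for some }t\le K\Delta t\}.$$

The supremum is over all $(n,f,g,B,\gamma,x_0)$ and all measurement errors satisfying Assumptions 1 and 2. We allow $K=\infty$.

By rescaling time and $B$, we take $\Delta t=1$ and $\omega=1/N$ from now on. The class of plants shrinks as $N$ grows, so $\mathcal R_K$ is nonincreasing in $N$.

**Problem 1.** Determine the critical rate $N^*(K,\delta)=\inf\{N:\mathcal R_K\le\delta\}$, and find controllers that attain it.

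## III. A Recursively Feasible Sampled-Data Safety Filter

### A. Learning the Safe Direction

Both of our algorithms work in *blocks* of $k+1$ steps. A block starting at time $t_*$ has a base input $\bar u$ with $\|\bar u\|\le1-\eta$, and unit probe vectors $v_1,\dots,v_k$. It applies

$$\bar u,\quad \bar u+\eta v_1,\quad\dots,\quad\bar u+\eta v_k.$$

Let $y_i$ be the measurement for the $i$th probe minus the measurement for $\bar u$, divided by $\eta$.

**Lemma 1.** For each $i$,

$$|y_i-b(t_*)^\top v_i|\le\nu:=\frac{2(\sigma+\Lambda k/N)}{\eta}.$$

*Proof.* Each of the two measurements has error at most $\sigma$. Between them, $h(\cdot,\bar u+\eta v_i)$ changes by at most $2\Lambda k/N$. ∎

The components of $b$ are thus measured at different times. The next lemma says that such staggered data locate the direction of $b$ as tightly as a complete measurement at the oldest of those times is guaranteed to.

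**Lemma 2.** Let $b$ be Lipschitz on $[0,t]$ with $\|\dot b\|\le\omega\|b\|$, and let $\theta=\omega t<\pi/2$. For any $t_1,\dots,t_m\in[0,t]$, set $\hat b_i=b_i(t_i)/\cos(\omega t_i)$. Then

$$\|b(t)-\cos\theta\,\hat b\|\le\sin\theta\,\|b(t)\|. \tag{4}$$

*Proof.* See Appendix A. ∎

**Remark 2.** Inequality (4) describes a ball with center $c=\hat b/\cos\theta$ and radius $\|c\|\sin\theta$. The feasibility tradeoff matrix of [1] for this ball is $\|c\|^2\sin^2\theta\,I-cc^\top$, with least eigenvalue $\lambda_\dagger=-\|c\|^2\cos^2\theta$. Below, $\theta$ is at most about $m\omega\Delta t$. This relates a sustainable margin on $\lambda_\dagger$ to the sampling time, a question raised in [1, Sec. V].

### B. The Filter

Fix $k\in\{1,\dots,m\}$ and $\eta\in(0,1)$. Split the coordinates into $J=\lceil m/k\rceil$ groups of size at most $k$, and put $\ell=(J+1)(k+1)/N$. We require an angle $\psi$ such that

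$$\ell\le\psi<\frac\pi2,\qquad \sin\psi=\sin\ell+\sqrt m\,\nu,\qquad (1-\eta)\cos\psi\ge\kappa+\eta. \tag{5}$$

Let $\underline a\ge-\kappa$ be any lower bound for $a$ over the coming block; $-\kappa$ is always one. Given a unit vector $e$ and a reference input $u_{\rm ref}$, the base input solves the second-order cone program

$$\begin{aligned}\min_{\bar u,\ \xi\ge0}\quad&\|\bar u-u_{\rm ref}\|^2\\ \text{s.t.}\quad&\|\bar u\|\le1-\eta,\\&\xi\cos\psi-\|\bar u-\xi e\|\ge\eta+\max\{-\underline a,\,-\underline a/\Lambda\}.\end{aligned} \tag{6}$$

**Algorithm 1.** At the start $t_*$ of each block:

1. During the first $J$ blocks, take $e=e_0$. Afterwards, let $y_i$ be the latest estimate of coordinate $i$, obtained in the block that started at $t_i$. With $t^-=t_*-J(k+1)$, set $\tilde b_i=y_i/\cos((t_i-t^-)/N)$ and $e=\tilde b/\|\tilde b\|$.
2. Compute $\bar u$ from (6).
3. Probe the coordinate vectors of the next group in cyclic order, repeating one if the group is short.

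**Theorem 1 (Recursive feasibility for all time).** Under Assumptions 1 and 2 and condition (5), program (6) is feasible at every block. Algorithm 1 satisfies $\|u\|\le1$ and the CBF constraint (2) for all $t\ge0$, including during probes. In particular, $\mathcal R_\infty=0$.

*Proof.* We first show that $\angle(b(t),e)\le\psi$ throughout each block. In the first $J$ blocks the angle is at most $t/N\le\ell$.

In a later block, apply Lemma 2 with time origin $t^-$ and $\theta=(t-t^-)/N\le\ell$. The weights $\cos\theta/\cos((t_i-t^-)/N)$ are at most one. Lemma 1 and $\|b\|\ge1$ then give

$$\|b(t)-\cos\theta\,\tilde b\|\le\sin\ell\,\|b(t)\|+\sqrt m\,\nu\le\sin\psi\,\|b(t)\|.$$

Hence $\tilde b\ne0$ and the angle is at most $\psi$.

By (5), the pair $\bar u=(1-\eta)e$, $\xi=1-\eta$ is feasible for (6). For any feasible pair and any $\|v\|\le1$,

$$b^\top(\bar u+\eta v)\ge\|b\|\big(\xi\cos\psi-\|\bar u-\xi e\|-\eta\big)\ge\|b\|\max\{-\underline a,-\underline a/\Lambda\}\ge-\underline a.$$

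The last step uses $1\le\|b\|\le\Lambda$. Since $a\ge\underline a$, this is (2). ∎

**Remark 3.** For every $m$, the choice $k=1$, $\eta=(1-\kappa)/4$ satisfies (5) as soon as

$$\frac{2(m+1)}{N}+\frac{8\sqrt m\,(\sigma+\Lambda/N)}{1-\kappa}\le\sqrt{\frac{1-\kappa}{2}}.$$

Indeed, this gives $\cos\psi\ge1-\sin^2\psi\ge\kappa+2\eta$.

## IV. Probabilistic Safe Online Learning

### A. Proposed Strategy

When $N\ll m$, there is no time to visit every coordinate. The following backup law, which does not use $u_{\rm ref}$, stores only one unit vector.

**Algorithm 2.** Start with $e=e_0$. In each block:

1. Take $\bar u=(1-\eta)e$ and $v_1=e$.
2. Draw a fresh, uniformly random orthonormal family $v_2,\dots,v_k$ in $e^\perp$, and run the block.
3. Replace $e$ by the normalization of $\sum_iy_iv_i$, keeping $e$ if this sum vanishes.

### B. Theoretical Analysis

For $s\in[0,\infty]$, define

$$I(s)=\int_0^\infty\Big(\frac{x}{\mathrm e^{2x}-1}-s\Big)_+dx. \tag{7}$$

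The function $I$ is continuous and nonincreasing. It satisfies $I(0)=\pi^2/24$ and vanishes exactly for $s\ge1/2$. On $(0,1/2)$ we have $I'=-\lambda$, where $\lambda=\lambda(s)$ is the positive root of

$$1+\lambda/s=\mathrm e^{2\lambda}. \tag{8}$$

We set $\lambda(s)=0$ for $s\ge1/2$. The regime of interest is $m\to\infty$ with $\Lambda$ fixed and

$$\sigma\sqrt m\to0,\qquad Q=\frac{N^2}{m}\to\infty,\qquad \frac Nm\to0,\qquad \frac{\kappa m}{N}\to s\in[0,\infty]. \tag{9}$$

**Theorem 2 (Achievable risk).** Assume (9) with $s<1/2$, and let $\zeta>0$. There are constants $k$ and $\eta$ such that, for all large $m$, all $K$, and every plant satisfying Assumptions 1 and 2, Algorithm 2 violates (2) on $[0,K]$ with probability at most

$$K\exp\big(-(I(s)-\zeta)Q\big).$$

*Proof.* See Appendix B. ∎

## V. Analysis of the Fundamental Limits

### A. A Plant That Evades Its Tests

The safe direction depends on the state, and the state depends on earlier inputs. A plant can therefore turn its safe direction away from everything that has been tested. We first describe an ideal random process that does so, and then realize it by plants of the form (1).

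Fix $\iota\in(0,1)$ and put $\omega'=(1-\iota)/N$. Let $\chi$ be a Lipschitz function supported on $[0,\iota]$, with integral one. For a finite horizon $K$, consider

$$\dot x_1=-\gamma_0x_1-\kappa+b^\top u,\qquad \dot x_2=1,\qquad \dot p_j=\chi(x_2-j+1)\,u\quad(1\le j\le K). \tag{10}$$

Here $x_1(0)=1$ and all other states start at zero. Take $B=x_1$ and $\gamma(B)=\gamma_0B$, so that $a\equiv-\kappa$. Measurements are exact. The state $p_j\in\mathbb R^m$ records the input of step $j$ during the first fraction $\iota$ of that step.

The unit vector $b$ starts at $e_0$ and evolves in *epochs* of $H\le m-1$ steps. Each epoch has an independent standard Gaussian seed $W\in\mathbb R^m$. Let $b_0$ be the value of $b$ at the start of an epoch, and number the inputs of the epoch $u_1,\dots,u_H$. Define

$$S_j=\operatorname{span}\{b_0,u_1,\dots,u_{\min(j,m-2)}\},$$

and let $w_j$ be the normalized projection of $W$ onto $S_j^\perp$.

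During the first fraction $\iota$ of step $j$, $b$ is constant. It then moves at constant speed along the shortest arc toward $w_j$. It covers the angle $\omega'$, or the whole arc if that is shorter.

Let $\alpha_j=\angle(w_{j-1},w_j)$. Let $\phi_j=\angle(b,w_j)$ at the end of step $j$, with $\phi_0=\pi/2$.

**Lemma 3.** Condition on the controller's private randomness and on the seeds of earlier epochs. Let $\mathcal F_j$ be generated by the projections of $w_0$ onto $S_1,\dots,S_j$.

(i) For $0\le j\le\min(H,m-2)$, the variables $\phi_j$ and $u_{j+1}$ are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the vector $w_j$ is uniform on the unit sphere of $S_j^\perp$.

(ii) For $1\le j\le\min(H,m-2)$, given $\mathcal F_{j-1}$, $\tan^2\alpha_j$ is stochastically dominated by $G^2/\chi^2_{m-j-1}$, where $G$ is an independent standard normal variable.

(iii) For $1\le j\le H$, at the end of step $j$ we have $b=\cos\phi_j\,w_j+q$, with $q\in S_j$ and $\|q\|=\sin\phi_j$. Moreover,

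$$\phi_j\le\Big(\sqrt{\phi_{j-1}^2+\alpha_j^2}-\omega'\Big)_+. \tag{11}$$

*Proof.* See Appendix C. ∎

**Lemma 4.** Suppose there are $c,p>0$ with the following property. For every controller and every past, an epoch contains, with conditional probability at least $p$, a step at whose end $h\le-c$. Then

$$\mathcal R_K\ge1-(1-p)^{\lfloor K/H\rfloor}.$$

*Proof.* See Appendix D. ∎

### B. Safety for All Time

**Theorem 3 (Necessary rate).** Let $m\ge2$. If $N<(m-1)/\arccos\kappa$, then $\mathcal R_\infty=1$, even with exact measurements.

*Proof.* Take $H=m-1$. Choose $\iota$ and $\tau\in(0,\pi/2)$ so small that $(m-1)(\omega'-\tau)>\arccos\kappa$.

By Lemma 3(ii), each event $\alpha_j\le\tau$ with $j\le m-2$ has conditional probability at least $2\tau/\pi$. Also $\alpha_{m-1}=0$. On these events, (11) gives

$$\phi_{m-1}\le\bar\phi:=\big(\pi/2-(m-1)(\omega'-\tau)\big)_+<\arcsin\kappa.$$

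By Lemma 3(i), $w_{m-2}^\top u_{m-1}\le0$ with conditional probability at least $1/2$. Since $w_{m-1}=w_{m-2}$, part (iii) then gives $h\le\sin\bar\phi-\kappa<0$ at the end of the epoch.

Apply Lemma 4 with $p=\frac12(2\tau/\pi)^{m-2}$, and let $K\to\infty$. ∎

### C. Safety on a Finite Horizon

After rescaling, (11) is dominated by a one-dimensional chain that does not depend on the controller.

**Lemma 5.** Let $G_j$ be independent standard normal variables, let $R_0\ge Q$, and define

$$R_j=\Big(\sqrt{R_{j-1}^2+QG_j^2}-1\Big)_+. \tag{12}$$

Fix $s\ge0$ and $\zeta>0$. There is $C=C(s,\zeta)$ such that, for large $Q$, the chain enters $[0,Qs]$ within $CR_0$ steps with probability at least $\exp(-(I(s)+\zeta)Q)$. If $s>1/2$, this probability tends to one as $Q\to\infty$.

*Proof.* See Appendix E. ∎

**Theorem 4 (Unavoidable risk).** Assume (9), and let $\zeta>0$. For all large $m$ and all $K\ge m$,

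$$\mathcal R_K\ge1-\exp\Big(-\lfloor K/m\rfloor\,\mathrm e^{-(I(s)+\zeta)Q}\Big).$$

If $s>1/2$, then $\mathcal R_m\to1$.

*Proof.* Fix a small $\iota$. Take $H=\lceil C'N\rceil$, with a constant $C'$ chosen below, so that $H=o(m)$.

By Lemma 3(ii) and quantile coupling, we may arrange that $\alpha_j^2\le G_j^2/D_j$. Here the $G_j$ are standard normal, $D_j\sim\chi^2_{m-H-1}$, and all these variables are independent.

With probability tending to one, all $H$ of the $D_j$ exceed $(1-\iota)m$. This event is independent of the $G_j$. On it, (11) and monotonicity show that $\phi_j/\omega'$ lies below the chain (12) with

$$Q'=\frac{Q}{(1-\iota)^3}\ \text{ in place of }Q,\qquad R_0=\frac{\pi}{2\omega'}.$$

Since $N=o(m)$, we have $Q'\le R_0=O(N)$ for large $m$.

If $s=0$, take $s'=0$. Otherwise take $0<s'<(1-\iota)^2s$. When the chain enters $[0,Q's']$,

$$\phi_j\le\bar\phi:=\frac{s'N}{(1-\iota)^2m},$$

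and $\bar\phi<\kappa$ for large $m$. Because $u_j\in S_j$, Lemma 3(iii) then gives $h\le\bar\phi-\kappa<0$ at the end of that step.

Choose $C'$ from Lemma 5. Taking $\iota$ small and $s'$ close to $s$ yields $p\ge\exp(-(I(s)+\zeta)Q)$ in Lemma 4. If $s>1/2$, choose $s'>1/2$, which yields $p\to1$. Both claims follow because $H\le m$. ∎

These two theorems use plants with $2+Km$ states and a steep linear $\gamma$. The steepness serves only to turn a violation of (2) into an exit from the safe set. For deterministic controllers, neither feature is needed for a bound linear in $m$.

**Proposition 1.** Let $m\ge4$ and $N\le\frac2\pi(\lfloor m/2\rfloor-1)$. For every deterministic controller, every $\gamma$ and every initial barrier value, some plant with two states satisfies Assumption 1 and leaves the safe set.

*Proof.* See Appendix F. ∎

## VI. The Critical Sampling Rate

**Theorem 5 (Main result).** Under Assumptions 1 and 2, let $m\to\infty$ with $\Lambda$ fixed, $\sigma=o(m^{-1/2})$ and $0<\kappa\le\kappa_0<1$. The parameters $\kappa$, $K$ and $\delta$ may depend on $m$.

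**(a)** For every $\delta\in[0,1)$,

$$N^*(\infty,\delta)=(1+o(1))\,\frac{m}{\arccos\kappa}.$$

In (b) and (c), let $m\le K<\infty$ and $0<\delta\le1/2$. Put $\mathcal L=\log(K/\delta)$, and assume $\mathcal L/\log m\to\infty$.

**(b)** If $\kappa\to0$ and $\mathcal L=o(m)$, then $N^*(K,\delta)=(1+o(1))\bar N$, where $\bar N$ is the unique solution of

$$\frac{\bar N^2}{m}\,I\Big(\frac{\kappa m}{\bar N}\Big)=\mathcal L. \tag{13}$$

In particular,

$$N^*(K,\delta)\sim\begin{cases}\dfrac2\pi\sqrt{6m\mathcal L}&\text{if }\kappa^2m=o(\mathcal L),\\[2mm] 2\kappa m&\text{if }\mathcal L=o(\kappa^2m).\end{cases}$$

**(c)** Without the two extra conditions in (b),

$$N^*(K,\delta)=\Theta\big(\min\{m,\ \kappa m+\sqrt{m\mathcal L}\}\big).$$

*Proof.* **(a)** Theorem 3 gives the lower bound. For the upper bound, fix $\zeta>0$ and take

$$N=\frac{(1+\zeta)m}{\arccos\kappa},\qquad k=\lceil m^{1/6}\rceil,\qquad \eta=m^{-1/6}+(\sigma\sqrt m)^{1/2}.$$

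Then $\eta\to0$ and $\ell=(1+o(1))m/N$. Also

$$\sqrt m\,\nu\le2(\sigma\sqrt m)^{1/2}+O(m^{-1/6})\to0.$$

Thus $\psi=\arccos\kappa/(1+\zeta)+o(1)$. Condition (5) holds for large $m$, and Theorem 1 applies.

**(b)** The left side of (13) vanishes up to $2\kappa m$ and then increases strictly to infinity, so $\bar N$ is well defined. Since $I\le\pi^2/24$ and $I(1/4)>0$,

$$\bar N=\Theta(\kappa m+\sqrt{m\mathcal L})=o(m),\qquad \bar Q:=\bar N^2/m\ge\mathcal L\to\infty.$$

It suffices to argue along subsequences on which $\kappa m/\bar N\to\bar s\in[0,1/2]$. On these, $\mathcal L=(I(\bar s)+o(1))\bar Q$. Fix $\zeta\in(0,1)$.

For $N=(1+\zeta)\bar N$, regime (9) holds with $s=\bar s/(1+\zeta)<1/2$. Here $I(s)>0$, $I(s)\ge I(\bar s)$ and $Q=(1+\zeta)^2\bar Q$. Theorem 2, with a small enough tolerance, gives $\mathcal R_K\le K\mathrm e^{-\mathcal L}=\delta$.

For $N=(1-\zeta)\bar N$, regime (9) holds with $s=\bar s/(1-\zeta)$. If $\bar s=1/2$, Theorem 4 gives $\mathcal R_K\to1$. Otherwise $I(\bar s)>0$, and Theorem 4 gives

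$$\mathcal R_K\ge1-\exp\big(-\lfloor K/m\rfloor\,\mathrm e^{-(1-\zeta)\mathcal L}\big)\ge1-\mathrm e^{-2\delta}>\delta. \tag{14}$$

The middle step uses $\lfloor K/m\rfloor\ge K/(2m)$ and $\mathrm e^{\zeta\mathcal L}\ge4m$.

Monotonicity in $N$ now proves $N^*\sim\bar N$. The two special cases correspond to $\bar s=0$ and $\bar s=1/2$.

**(c)** By (b), only subsequences on which $\kappa$ or $\mathcal L/m$ is bounded away from zero remain. On these, (a) gives $N^*=O(m)$.

Suppose that $N^*=o(m)$ along a further subsequence, and take $N=\max\{2N^*,m^{3/4}\}$. Then $\mathcal R_K\le\delta$, and we may assume that (9) holds.

If $\kappa$ is bounded away from zero, then $s=\infty$ and $\mathcal R_K\to1$. If $\mathcal L/m$ is bounded away from zero, then $Q=o(\mathcal L)$ and (14) follows from Theorem 4. Both cases are contradictions. ∎

**Remark 4.** Our algorithms keep (2) true, while the lower bounds produce an actual exit. Theorem 5 is therefore unchanged if failure is defined as a violation of (2). The lower bounds also hold with exact measurements and a continuously observed state. So in the regimes of (a) and (b), imposing the CBF constraint on every test costs nothing at leading order.

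## VII. Conclusion

For plants whose safe direction turns at a bounded rate, we have determined how fast a learning controller must sample when the number of inputs is large. Safety for all time requires that the direction turn by no more than about $\arccos\kappa$ during $m$ samples. With strong actuators and a small tolerated risk, the required rate grows only as $\sqrt{m\log(K/\delta)}$, and two explicit algorithms attain the optimal constants.

Several questions remain. On finite horizons with $\kappa$ or $\log(K/\delta)/m$ bounded away from zero, we have the order but not the constant. For small $m$ and small measurement errors, Theorem 3 and Remark 3 leave a gap of a factor depending on $\kappa$ and $\Lambda$. Randomized controllers may do better on plants whose order is bounded in advance. Larger measurement errors, several barriers and higher relative degree are not treated.

## Appendix: Proofs and Intermediate Results

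### A. Proof of Lemma 2

Rescale time so that $\omega=1$, and put $p(r)=b(r)/\cos r$. Differentiation gives

$$\cos^2r\,\|\dot p\|^2=\|\dot b+b\tan r\|^2=\|\dot b\|^2-\|b\|^2+\frac{d}{dr}\big(\|b\|^2\tan r\big).$$

Since $\|\dot b\|\le\|b\|$, integration yields

$$\int_0^\theta\cos^2r\,\|\dot p\|^2dr\le\|b(\theta)\|^2\tan\theta.$$

For each coordinate, Cauchy–Schwarz and $\int_0^\theta\sec^2r\,dr=\tan\theta$ give

$$\big(p_i(\theta)-p_i(t_i)\big)^2\le\tan\theta\int_0^\theta\cos^2r\;\dot p_i^2\,dr.$$

Summing over $i$ gives $\|p(\theta)-\hat b\|\le\tan\theta\,\|b(\theta)\|$. Multiply by $\cos\theta$. ∎

### B. Proof of Theorem 2

*Parameters.* Fix $s<s_1<s_2<1/2$ and $\epsilon\in(0,1)$. Choose $\eta>0$ with $(1-\eta)s_1-2\eta>s$. For $r\in[s_1,s_2]$, put

$$\theta_r=(1-\epsilon)\lambda(r),\qquad \Psi(r)=\theta_r-\tfrac12\log(1+\theta_r/r).$$

The function $\theta\mapsto\theta-\frac12\log(1+\theta/r)$ is strictly convex. By (8), it vanishes at $0$ and at $\lambda(r)$. Hence $\Psi$ is negative and continuous on $[s_1,s_2]$, and we can choose $k\ge2$ with

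$$(k-1)\Psi(r)+2\theta_r\le-1\qquad\text{for all }r\in[s_1,s_2]. \tag{15}$$

With $k$ and $\eta$ fixed, (9) implies $m\nu^2\to0$.

*One block.* At the start of a block, let $b_*=b(t_*)$ and

$$R=N\,e^\top b_*/\|b_*\|.$$

Let $R^+$ be the same quantity at the next block. Initially $R=N$.

Take a unit vector in $e^\perp$ along the projection of $b_*$, or any unit vector in $e^\perp$ if that projection vanishes. Let $\beta$ be the squared length of its projection onto $\operatorname{span}\{v_2,\dots,v_k\}$, and put $X=m\beta$.

The probes are drawn after $b_*$ is determined. So, given the past, $\beta$ has the Beta$\big(\frac{k-1}2,\frac{m-k}2\big)$ law, and $X$ converges in distribution to $\chi^2_{k-1}$. Multiplying $\beta$ by an independent $\chi^2_{m-1}$ variable gives a $\chi^2_{k-1}$ variable. Jensen's inequality therefore gives $\mathbb E\,\mathrm e^{(m-1)\beta/4}\le2^{(k-1)/2}$, and

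$$\mathbb P\{X>4Q\mid\text{past}\}\le2^k\mathrm e^{-Q/2}. \tag{16}$$

Suppose $R\ge Qs_1$ and $X\le4Q$. Throughout the block, for large $m$,

$$N\,\frac{b^\top u}{\|b\|}\ge(1-\eta)R-\eta\sqrt{QX}-(k+1)\ge Q\big((1-\eta)s_1-2\eta\big)-(k+1)\ge\kappa N.$$

The last step uses $\kappa N/Q=\kappa m/N\to s$. Thus (2) holds in this block.

*The update.* Let $p$ be the projection of $b_*$ onto $\operatorname{span}\{v_1,\dots,v_k\}$, and let $\hat p=\sum_iy_iv_i$. Lemma 1 gives $\|\hat p-p\|^2\le k\nu^2$. Consequently,

$$b_*^\top\hat p/\|\hat p\|\ge\sqrt{\|p\|^2-k\nu^2}$$

whenever the radicand is positive. Also

$$N^2\|p\|^2/\|b_*\|^2=R^2+(1-R^2/N^2)\,QX.$$

The direction of $b$ moves by at most $(k+1)/N$ during the block. For $R\ge Qs_1$ and large $m$, it follows that $R^+\ge R+Y$, where

$$Y=\sqrt{R^2+Q\big[(1-R^2/N^2)X-km\nu^2\big]}-R-(k+1)\ \ge\ -(k+2). \tag{17}$$

*A potential.* Define the nonincreasing function

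$$V(R)=\exp\big((1-\epsilon)\,Q\,I(R/Q)\big).$$

We claim that, for large $m$,

$$\mathbb E\,V(R+Y)\le V(R)\qquad\text{for all }R\in[Qs_1,Qs_2].$$

Otherwise the inequality fails along a sequence with $R/Q\to r\in[s_1,s_2]$. Along it $R/N\to0$, so (17) shows that $Y$ converges in distribution to $\chi^2_{k-1}/(2r)-(k+1)$. The ratio

$$\frac{V(R+Y)}{V(R)}=\exp\Big(-(1-\epsilon)\int_0^Y\lambda\Big(\frac{R+y}{Q}\Big)dy\Big)$$

is uniformly bounded, because $Y\ge-(k+2)$. Its expectation therefore converges to

$$\mathrm e^{(k+1)\theta_r}(1+\theta_r/r)^{-(k-1)/2}=\exp\big((k-1)\Psi(r)+2\theta_r\big).$$

By (15) this limit is at most $\mathrm e^{-1}$, a contradiction.

If $R>Qs_2$, then (17) gives

$$V(R^+)\le V_2:=V(Qs_2-k-2)\le C\,V(Qs_2),$$

with $C$ independent of $m$. Hence, whenever $R\ge Qs_1$,

$$\mathbb E[V(R^+)\mid\text{past}]\le V(R)+V_2.$$

*Conclusion.* For large $m$ we have $N/Q=m/N\ge1/2$, so the initial value is $V(N)=1$. Stop the process at the first block with $R<Qs_1$. By Markov's inequality, this happens within $K$ blocks with probability at most $(1+KV_2)/V(Qs_1)$.

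Adding (16) over the blocks, the probability of violating (2) is at most

$$K\Big[(1+C)\,\mathrm e^{-(1-\epsilon)(I(s_1)-I(s_2))Q}+2^k\mathrm e^{-Q/2}\Big].$$

Take $\epsilon$ small, $s_1$ close to $s$, and $s_2$ close to $1/2$. The claim follows because $I(s)\le\pi^2/24<1/2$. ∎

### C. Proof of Lemma 3

Let $P_j$ be the orthogonal projection onto $S_j$. Suppose that at the end of step $j-1$,

$$b=q+\cos\phi_{j-1}\,w_{j-1},\qquad q\in S_{j-1}.$$

This holds for $j=1$. Since $w_{j-1}=P_jw_{j-1}+\cos\alpha_j\,w_j$, the projection of $b$ onto $S_j^\perp$ is $\cos\phi_{j-1}\cos\alpha_j\,w_j$.

Moving toward $w_j$ rescales the component of $b$ in $S_j$ and reduces the angle to $w_j$. So the decomposition persists, and

$$\phi_j=\big(\arccos(\cos\phi_{j-1}\cos\alpha_j)-\omega'\big)_+.$$

The function $F(x)=-\log\cos\sqrt x$ is increasing and convex on $[0,\pi^2/4)$, with $F(0)=0$. It is therefore superadditive, which gives

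$$\arccos(\cos\phi\cos\alpha)\le\sqrt{\phi^2+\alpha^2}.$$

This inequality is immediate when its right side is at least $\pi/2$. Part (iii) follows.

We prove (i) and (ii) by induction. They start from the facts that $u_1$ is fixed and $w_0$ is uniform on the unit sphere of $b_0^\perp$.

Given $\mathcal F_{j-1}$, the input $u_j$ is fixed and $w_{j-1}$ is uniform on the unit sphere of a space of dimension $d\ge m-j$. If $S_j=S_{j-1}$, then $\alpha_j=0$ and nothing new is revealed.

Otherwise $\mathcal F_j$ reveals one coordinate of $w_{j-1}$. By rotational invariance, $\tan^2\alpha_j$ has the law of $G^2/\chi^2_{d-1}$, and $w_j$ is uniform on the remaining sphere.

The decomposition above shows that, throughout step $j$, the vector $P_jb$ and the angle to $w_j$ are $\mathcal F_j$-measurable. For $j\le m-2$ we have $u_j\in S_j$, so $b^\top u_j=(P_jb)^\top u_j$. The state trajectory of (10) and the measurement are thus $\mathcal F_j$-measurable. So is $u_{j+1}$. ∎

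### D. Proof of Lemma 4

*From a violation to an exit.* Suppose $h\le-c$ at the end $t\ge1$ of a step. Within that step $h$ is $\omega$-Lipschitz, and $h\le1$ at all times. Solving the first equation of (10) gives

$$\gamma_0x_1(t)\le\gamma_0\mathrm e^{-\gamma_0}+\mathrm e^{-\gamma_0}-c(1-\mathrm e^{-\gamma_0})+\omega/\gamma_0.$$

Fix $\gamma_0$, depending only on $c$ and $\omega$, so large that the right side is negative.

Now fix any controller. The ideal process leaves the safe set by time $K$ with probability at least $1-(1-p)^{\lfloor K/H\rfloor}$. By Fubini's theorem we can fix the seeds so that two properties hold with respect to the controller's randomness alone. The exit probability is at least this large, and almost surely all the seed projections defining the $w_j$ are nonzero.

*From the ideal process to a plant.* Number the steps from $1$ to $K$. The initial tangent velocity $T_j$ of the rotation in step $j$ is a function of the first $j$ inputs.

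For $\tau>0$, consider the input histories with the following two properties up to step $j$:

- every seed projection has norm at least $\tau$;
- in every epoch, each matrix $M=b_0b_0^\top+\sum_iu_iu_i^\top$ that defines one of the subspaces has all its nonzero eigenvalues at least $\tau$.

On this set, the projection onto the range of $M$ equals $\min\{1,M/\tau\}$, applied to the eigenvalues. This is a Lipschitz function of $M$. The velocity is a Lipschitz function of the current $b$ and its target when their angle is at most $\pi/2$. By induction, $T_j$ is Lipschitz on this set.

Extend $T_j$ coordinatewise to a Lipschitz function on $\mathbb R^{jm}$, and evaluate it at $(p_1,\dots,p_j)$. Project the result onto the tangent space of the sphere at the value of $b$ at the start of the step, and then onto the ball of radius $\omega$. Let $b$ follow the great circle with this velocity for $x_2\in[j-1+\iota,j]$. Keep $b$ constant in $x_2$ outside these intervals.

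This defines a locally Lipschitz unit vector $b(x_2,p_1,\dots,p_K)$, so (10) has the form (1). Under any measurable input, $b$ depends only on records $p_j$ that have stopped changing. Hence $\|\dot b\|\le\omega$, and Assumption 1 holds.

The resulting plant reproduces the ideal run whenever the ideal input history has the two properties above. The probability of this event tends to one as $\tau\downarrow0$. Taking the supremum over these plants proves the lemma. ∎

### E. Proof of Lemma 5

While $R_{j-1}>Qr\ge1$, recursion (12) gives

$$R_j-R_{j-1}\le\frac{G_j^2}{2r}-1. \tag{18}$$

*Reaching a level above $1/2$.* For $r>1/2$, the right side of (18) has negative mean. Take $C(1-1/(2r))>1$. By the law of large numbers, the chain enters $[0,Qr]$ within $CR_0$ steps with probability tending to one.

*Crossing one band.* Let $0<r<1/2$, and start at or below $Q(r+d)$ with $d>0$ fixed. Put $\lambda=\lambda(r)$ and $v=\mathrm e^{-2\lambda}$. Equation (8) gives $1-v=v\lambda/r$, so

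$$\frac{v}{2r}=\frac{1-\mathrm e^{-2\lambda}}{2\lambda}<1.$$

Take $J=\lceil Qd/(1-v/(2r))\rceil$. If the next $J$ variables satisfy $\sum G_j^2\le vJ$, then (18) forces an entry into $[0,Qr]$ within those steps.

Cramér's theorem [15] states that, for fixed $v\in(0,1)$,

$$\mathbb P\{\chi^2_J\le vJ\}=\exp\big(-\tfrac J2(v-1-\log v)+o(J)\big).$$

Here $\frac12(v-1-\log v)=\lambda(1-v/(2r))$. The band is therefore crossed with probability at least $\exp(-Qd\lambda(r)-o(Q))$.

*Reaching a positive level.* For $0<s<1/2$, choose levels $r_0>1/2>r_1>\dots>r_l=s$. By the strong Markov property, the chain enters $[0,Qs]$ within $O(R_0)$ steps with probability at least

$$\exp\Big(-Q\sum_{i=1}^l(r_{i-1}-r_i)\lambda(r_i)-o(Q)\Big).$$

As the mesh tends to zero, the sum tends to $\int_s^{1/2}\lambda=I(s)$. The case $s=1/2$ follows by continuity of $I$.

*Reaching zero.* First descend to $[0,Qr]$ for a small $r>0$, and put $J=\lceil2Qr\rceil$. If $R_{j-1}\le i/2$ and $QG_j^2\le i/2$ for an integer $i\ge1$, then (12) gives $R_j\le(i-1)/2$. For $i\le2Q$,

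$$\mathbb P\{QG_j^2\le i/2\}\ge\tfrac13\sqrt{i/Q}.$$

Apply this for $i=J,J-1,\dots,1$, and use $J!\ge(J/\mathrm e)^J$. The chain reaches zero within $J$ further steps with probability at least

$$\Big(\frac{J}{9\mathrm eQ}\Big)^{J/2}=\exp\Big(-Qr\log\frac{9\mathrm e}{2r}-o(Q)\Big).$$

Since $I(r)+r\log(9\mathrm e/(2r))\to I(0)$ as $r\downarrow0$, the proof is complete. ∎

### F. Proof of Proposition 1

Let $H=\lfloor m/2\rfloor-1$, and divide time into windows of $H$ steps. Put $c(t)=\cos(\pi t/(2H))$ in the first window, and $c(t)=0$ afterwards. Run the controller, with exact measurements, on

$$\dot x_1=-\gamma(x_1)-\kappa+c(x_2)\,e_0^\top u,\qquad \dot x_2=1,\qquad x_2(0)=0,\qquad B=x_1.$$

This determines an infinite sequence of inputs.

Since $2H+1<m$, there is a unit vector $w_1$ orthogonal to $e_0$ and to all inputs of windows 1 and 2. For $i\ge2$, choose a unit vector $w_i$ orthogonal to all inputs of windows $i$ and $i+1$, with its sign chosen so that $w_i^\top w_{i-1}\ge0$. Set $w_0=e_0$.

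Let $b(x_2)$ move at constant speed along the shortest arc from $w_{i-1}$ to $w_i$ during window $i$. Its speed is at most $\pi/(2H)\le1/N$. So the plant obtained by replacing $c(x_2)e_0$ with $b(x_2)$ satisfies Assumption 1.

On the recorded inputs, $b^\top u=c\,e_0^\top u$ at all times. The controller therefore produces the same run on this plant. After the first window, $\dot B=-\gamma(B)-\kappa\le-\kappa$ whenever $B\ge0$, so $B$ becomes negative. ∎
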